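# Exact Forecasting but Intractable Control: Interacting Spreading Processes on Weighted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On trees of bounded degree, message passing forecasts two interacting susceptible–infected processes exactly and in polynomial time. We show that their optimal control is nevertheless intractable in the worst case. We allow transmission probabilities that depend on the edge and on the process, initial infections of both kinds, and a time window that is part of the input. Seeds may be placed only on prescribed nodes. Suppose that either infection multiplies the susceptibility to the other by a fixed positive factor different from one. On $N$-node trees of maximum degree three, it is then NP-hard to decide whether the budget secures all but $N^\epsilon$ nodes, or whether even a constant multiple of it secures at most $N^\epsilon$. This holds for collaborative seeding, for containment of a competitor, and for vaccination against one of two collaborating diseases. For mutually exclusive competition with resampled ties we prove the same gap, without extra budget and with one node of large degree. For processes with co-infection and any fixed time window, we give a polynomial-time algorithm that approximates the global optimum on every tree to any accuracy.

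## I. Introduction

Contagions often change one another's ability to spread. One disease may weaken a host's defenses against another, and a person who has accepted one message may resist its rival. Anyone who intervenes in such a system has two tasks: to *forecast* the outcome of an intervention, and to *choose* the best intervention that a budget allows.

Message passing solves the first task on trees [1, 2]. Lokhov and Saad [3] built an optimization method on it, and Sun, Saad and Lokhov [4] extended the method to two interacting processes. They considered the seeding of collaborating processes, the containment of a competitor, and vaccination against one of two coupled diseases. Their forward–backward iteration has no guarantee of optimality. They validated it on a small tree with a few controllable nodes. This leaves a basic question: when forecasts are exact and cheap, can a good intervention always be found efficiently?

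Experience with a single process suggests that it can. Influence maximization for independent cascades is NP-hard on trees [5], but has a fully polynomial approximation scheme there [6]. Target set selection is solvable exactly on trees [7], and the firefighter problem has an approximation scheme [8]. Greedy seeding achieves essentially a fraction $1-1/e$ of the optimum on any graph, also under a deadline [9, 10]. For independent cascades it can be run with exact evaluations on graphs of bounded treewidth [11].

Interaction is known to destroy the submodularity behind the greedy guarantee [12, 13, 14]. Strong hardness results are also known, for example for several cascades with node-dependent priorities [15] and for nonsubmodular threshold rules [16]. Those reductions encode a combinatorial problem in the loops of the network, so they do not apply to trees.

*Our main result is that any fixed nonzero strength of interaction makes control inapproximable on trees of maximum degree three.* This concerns processes that allow co-infection, with edge- and process-dependent probabilities, and it survives any constant-factor increase of the budget. Seeds are restricted to prescribed nodes, while vaccines may be given anywhere. We also prove inapproximability for the mutually exclusive model of Ref. [4], without extra budget and with one node of large degree. The three optimization problems of Ref. [4] are thus all covered. *In the other direction, with co-infection and a fixed time window, the global optimum can be approximated to any accuracy in polynomial time on every tree.*

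Our reductions test a randomly chosen constraint and repeat the test. That idea comes from hardness proofs for unobservable Markov decision processes and for inference on polytrees [17, 18], where transition tables can be chosen freely. Here each node has four statuses, changes status at most twice, and obeys a fixed pairwise rule. The new ingredient is that interaction lets a tree do arithmetic on infection times.

Section II defines the models and problems. Section III states the results, and Sec. IV discusses their scope. The proofs are in the Appendices.

## II. Model and Optimization Problems

Two processes $A$ and $B$ spread in discrete time on an undirected tree with $N$ nodes, from a given deterministic initial condition. Each edge has rational transmission probabilities $\alpha^A_{ij}$ and $\alpha^B_{ij}$. We write $P_S^i(t)$ for the probability that node $i$ carries neither infection at time $t$, and $P_B^i(t)$ for the probability that it carries $B$.

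### A. Processes with co-infection

The statuses are $S$, $A$, $B$ and $AB$. At each step, a node $j$ carrying $A$ transmits it to a neighbor $i$ with probability $\alpha^A_{ij}$ if $i$ does not carry $B$, and with probability $\alpha^{AB}_{ij}$ if it does. The rule for $B$ is symmetric. Transmissions are independent and infections are permanent.

We fix a rational *interaction factor* $\rho>0$ and set

$$
\alpha^{AB}_{ij}=\min(1,\rho\alpha^A_{ij}),\qquad \alpha^{BA}_{ij}=\min(1,\rho\alpha^B_{ij}). \tag{1}
$$

The processes collaborate if $\rho>1$, compete if $\rho<1$, and are independent if $\rho=1$. On trees of bounded degree, the general dynamic belief propagation (DBP) equations give all marginals up to time $T$ exactly, in time polynomial in $N$ and $T$ [2, 4].

### B. Mutually exclusive competitive processes

The statuses are $S$, $A$ and $B$, and the last two are absorbing. For a susceptible node $i$, let $v_A=1-\prod_j(1-\alpha^A_{ij})$, where $j$ ranges over its neighbors in status $A$. Define $v_B$ likewise. Following Ref. [4], simultaneous infections are rejected and resampled:

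$$
q_{S\to A}=\frac{v_A(1-v_B)}{1-v_Av_B},\qquad q_{S\to B}=\frac{v_B(1-v_A)}{1-v_Av_B}. \tag{2}
$$

The undefined case $v_A=v_B=1$ never occurs in our instances.

### C. Allocation of resources

At time zero we choose amounts $\nu_i\in[0,1]$ on a given set of controllable nodes, with $\sum_i\nu_i\le\beta$.

Under *seeding*, each controllable node is initially susceptible and receives $A$ independently with probability $\nu_i$. Under *vaccination*, $\nu_i$ is subtracted from every probability of transmitting $B$ to $i$, with negative values replaced by zero. As in Ref. [4], we maximize one of three objectives $\mathcal O$.

| Problem | Dynamics | Resource | Objective |
|---|---|---|---|
| Collaborative seeding | $\rho>1$ | seeds of $A$ | $\sum_i[1-P^i_S(T)]$ |
| Vaccination | $\rho>1$ | vaccine against $B$ | $\sum_iP^i_S(T)$ |
| Containment | $\rho<1$, or exclusive | seeds of $A$ | $\sum_i[1-P^i_B(T)]$ |

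The optimum with budget $\beta$ is denoted by $\mathcal O^*(\beta)$.

## III. Optimization on Trees

### A. Processes with co-infection

**Theorem 1.** *Fix a rational $\rho>0$ with $\rho\ne1$, and constants $0<\epsilon<1$ and $C\ge1$. For each problem in the table that corresponds to $\rho$, it is NP-hard to distinguish*

$$
\mathcal O^*(\beta)\ge N-N^\epsilon\qquad\text{from}\qquad \mathcal O^*(C\beta)\le N^\epsilon .
$$

*This holds on trees of maximum degree three with $T\le N^\epsilon$. The edge probabilities, initial condition, controllable nodes, budget and time window are part of the input. For vaccination, every node may be taken to be controllable.*

On these trees DBP evaluates any proposed allocation exactly. Hence, unless P = NP, no polynomial-time algorithm always finds an allocation within a factor $N^{1-\epsilon}$ of optimal, even if it may spend $C$ times the budget.

At $\rho=1$ the objective of collaborative seeding is submodular, and greedy seeding achieves a constant fraction of the optimum [9, 10]. The approximability of this problem therefore collapses as soon as the interaction is switched on.

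The mechanism is as follows. Let one process move slowly along a path, and let the other sweep quickly through that path at time $u$. The slow process changes speed at time $u$, so its exit time depends linearly on $u$. Several such paths in series add up the arrival times of signals from disjoint branches.

Each branch announces, through its arrival time, a random constraint and the value of one variable in it. The sum is close to a threshold only when all branches happen to announce the same constraint. In that event, the variables decide on which side of the threshold it falls. The tree can thus test constraints between any of its controls without containing a loop. One more slow path counts how many independent tests succeed, and the deadline turns the count into an all-or-nothing outcome. Appendices A and B give the proof.

### B. Mutually exclusive competitive processes

Without co-infection, one process can block the other but cannot change its speed. The resampling rule supplies another way to count, because Eq. (2) acts as a sharp majority vote at a node of large degree.

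**Theorem 2.** *Fix $0<\epsilon<1$. For containment under rule (2), with the same input data as in Theorem 1, it is NP-hard to distinguish $\mathcal O^*(\beta)\ge N-N^\epsilon$ from $\mathcal O^*(\beta)\le N^\epsilon$. This holds with $T\le N^\epsilon$ on trees in which all nodes but one have degree at most three.*

The proof is in Appendix C. Unlike Theorem 1, this statement does not allow extra budget.

### C. Short time windows

The time window in Theorem 1 must grow with the instance.

**Theorem 3.** *Consider processes with co-infection on any tree, with arbitrary probabilities $\alpha^A_{ij},\alpha^B_{ij},\alpha^{AB}_{ij},\alpha^{BA}_{ij}$, and any of the three objectives. For $0<\epsilon<1$, an allocation within budget with $\mathcal O\ge\mathcal O^*(\beta)-\epsilon$ can be found deterministically in time $(NT/\epsilon)^{O(T^4)}$ times a polynomial in the input length.*

The algorithm, given in Appendix D, applies the rounded dynamic programming of Ref. [6] to messages indexed by trajectories. It is polynomial for each fixed $T$, although the exponent is too large for practical use.

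## IV. Summary and Future Work

For interacting processes, an exact and efficient forecast does not lead to an efficient method of control. The obstruction needs neither loops nor strong interaction. Unless P = NP, a guarantee for the optimizer of Ref. [4], or for any other efficient method, must therefore assume more than the accuracy of message passing.

These are worst-case results. The instances use long time windows and finely tuned probabilities, some of them zero or polynomially small, that differ between the two processes. We do not settle the case of uniform probabilities used in the experiments of Ref. [4]. Seeding with every node controllable, exclusive competition on bounded-degree trees, and control with a slightly relaxed deadline also remain open.

## Appendix A: Computing with Infection Times

Let $X$ be one process and $Y$ the other. We use three components.

* A *source* of $X$ is a node initially infected with $X$.
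* A *wire* for $X$ is a path with $\alpha^X=1$ and $\alpha^Y=0$. It delays a signal by its length. Joining two wires at a node gives the earlier of their arrival times. Many wires can be merged in this way through a binary tree.
* A *stretch* of duration $L$ is a path on nodes $0,\dots,n$. Every edge has $\alpha^X=p=n/L$. The first edge has $\alpha^Y=0$, and the others have $\alpha^Y=1$. The *runner* $X$ enters at node $0$ and leaves from node $n$ by a wire. The *flood* $Y$ enters at node $n$ through an edge with $\alpha^X=0$.

All degrees are at most three, and a flood cannot enter the runner's wires.

Every edge between components carries only one process. If that process crosses the edge backwards, the downstream endpoint already carries it, so the edge has nothing left to deliver. We may therefore compute arrival times component by component, treating the inputs of each as given.

Put $\kappa=1/\rho-1$ and

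$$
\Phi_L(s,u)=s+L+\kappa\,\min\{L,\max(0,s+L-u)\}. \tag{A1}
$$

**Lemma 4.** *There is a constant $K=K(\rho)$ with the following property for large $n$ and $p\max(1,\rho)\le1$. Let the runner enter a stretch at time $s$, and let the flood be due at node $n$ at time $u\le\infty$. With probability at least $1-4e^{-n^{1/3}/K}$, the exit time is within $K(n+Ln^{-1/3})$ of $\Phi_L(s,u)$. With the same accuracy, the crossing time lies between $L$ and $L/\rho$ however the flood behaves.*

*Proof.* At each step the runner advances with probability $p$ or $\rho p$, according to whether the next node is flooded. No node is flooded before time $u$. From then on, the flood moves one node per step through the susceptible nodes ahead of the runner. All of those nodes are flooded by time $u+n$.

Use one uniform random variable per step. The exit time then lies between those of two deterministic schedules, which switch from $p$ to $\rho p$ at $u'=u$ and at $u'=u+n$.

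For either schedule, the number of advances by time $t$ is a sum of independent Bernoulli variables. Its mean grows at a rate between $p$ and $\rho p$, and equals $n$ at $t=\Phi_L(s,u')$. Moving $t$ by a suitable multiple of $Ln^{-1/3}$ changes the mean by $\Theta(n^{2/3})$. Chernoff's inequality bounds the probability of such a deviation by $e^{-\Omega(n^{1/3})}$. Finally, $|\Phi_L(s,u+n)-\Phi_L(s,u)|\le|\kappa|n$.

For the last claim, compare with the two constant schedules. ∎

## Appendix B: Proof of Theorem 1

We use the following result of Guruswami, Sachdeva and Saket [19].

**Fact 5.** *For every constant $G$ there is an integer $q$ for which the following problem is NP-hard. The input is an integer $k$ and a hypergraph with vertex parts $V_1,\dots,V_q$, in which every hyperedge has exactly one vertex in each part. One must distinguish the existence of a vertex cover of size at most $k$ from the absence of one of size at most $Gk$.*

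Their hardness factor is arbitrarily close to $q/2-1+1/(2q)$. Vertex weights can be removed by the usual replication of vertices.

Take $G=4C$, and number the hyperedges $1,\dots,m$. Let $h$ be the size of the instance, which we may assume large. Implied constants depend only on $\rho$, $C$ and $\epsilon$.

Let $Y=A$ in the two seeding problems and $Y=B$ in vaccination. Let $X$ be the other process. Put $\zeta=-1$ for collaborative seeding, and $\zeta=+1$ for vaccination and containment.

### 1. Scales

Define

$$
\gamma=m^{-q},\qquad R=h/\gamma^2,\qquad \Lambda=\frac{10R\ell\max(1,1/\rho)}{|\kappa|},\qquad \Lambda_j=\rho^{\,q-j}\Lambda,
$$

and let $L=K'(2m)^q\Lambda$ for a large constant $K'$. The time unit $\ell$ is chosen next.

All stretches below have durations between $\ell$ and $Q\ell$, where the integer $Q$ is polynomial in $h$ and does not depend on $\ell$. Set

$$
n=(hRQ)^3,\qquad \ell=hRn .
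$$

By Lemma 4, each stretch has error $O(\ell/(hR))$, except with probability $e^{-\Omega(h)}$. The function $\Phi_L$ is Lipschitz with a constant depending only on $\rho$. Errors therefore keep this order through any bounded number of stretches. Rounding wire lengths and inserting single connecting edges cause smaller errors still.

### 2. One test

Give each hyperedge $e$ the codes

$$
y_j(e)=e\,(2m)^{j-1}\quad(j<q),\qquad y_q(e)=-e\sum_{j<q}(2m)^{j-1}.
$$

Then

$$
\sum_{j=1}^q y_j(e_j)=\sum_{j<q}(e_j-e_q)(2m)^{j-1}, \tag{B1}
$$

which vanishes exactly when $e_1=\dots=e_q$. A test has three layers.

*Summing line.* A runner of type $Y$ arrives by wire from a source at time $s_0$. It passes through $q$ consecutive stretches of duration $L$. Its final exit time $t_{\rm out}$ is the output of the test. Define the nominal times

$$
u_j=s_{j-1}+L/2,\qquad s_j=s_{j-1}+L+\kappa L/2 .
$$

*Switches.* Each vertex $v\in V_j$ has a stretch of duration $\Lambda_j/|\kappa|$, with runner $X$ and flood $Y$. The exits of all switches in $V_j$ are merged to form the flood of the $j$th summing stretch.

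The flood of a switch comes from a *control node*, joined to it by a one-edge wire for $Y$.

* In the seeding problems, the control nodes are leaves and are the only controllable nodes. *Using* a control means seeding it.
* In vaccination, the control node is also joined to a source of $B$, by an edge with $\alpha^B=r'$ and $\alpha^A=0$. *Using* it means giving it a dose $r'$, which stops the flood. The value of $r'$ is fixed below.

The timing will ensure that any flood of a switch precedes its runner. In all three problems, using a control then changes the crossing time by $\zeta\Lambda_j$.

*Clocks.* For each pair $(j,e)$ there is a signal of type $X$, called a clock, which may be active or inactive. It is sent to the switch of the vertex $e\cap V_j$. Clocks sent to the same switch are merged.

Choose the wire lengths so that this clock alone, if active and with its control unused, would reach the $j$th summing stretch at time $u_j+2q\Lambda_jy_j(e)$.

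For each $j$, order the $m$ clocks by these times. Let the $a$th be active with probability $1/(m-a+1)$, independently. The first active clock then belongs to a uniformly random hyperedge $e_j$, and $e_1,\dots,e_q$ are independent. Subsection 3 realizes this randomness from a deterministic initial condition.

Let $U$ be the set of vertices whose controls are used. Clock times are at least $2q\Lambda_j$ apart, so the switches do not change which clock arrives first. The $j$th flood arrives at $u_j+\Lambda_jz_j$, where

$$
z_j=2q\,y_j(e_j)+\zeta\,\mathbb 1[e_j\cap V_j\subseteq U].
$$

For large $K'$, all summing stretches operate in the linear range of Eq. (A1). The deviation $D_j$ of the $j$th exit time from $s_j$ therefore satisfies $D_j=D_{j-1}/\rho-\kappa\Lambda_jz_j$. This gives

$$
t_{\rm out}=s_q-\kappa\Lambda\sum_jz_j+o(\ell). \tag{B2}
$$

Say that the test *passes* if $\zeta\sum_jz_j\ge1$ and *fails* otherwise. Put $t_*=s_q-\kappa\zeta\Lambda/2$. By Eq. (B2), passing and failing outputs lie on opposite sides of $t_*$, at distance at least $|\kappa|\Lambda/3$. A pass is the earlier outcome exactly when $\kappa\zeta>0$.

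If the sum (B1) is nonzero, its sign alone decides the test. The two signs are equally likely, by the symmetry $e\mapsto m+1-e$. If the sum is zero, the test passes exactly when $U$ covers the common hyperedge. The passing probability is thus

$$
p(U)=p_*-\gamma\,\#\{\text{hyperedges not covered by }U\},\qquad p_*=\frac{1+m^{1-q}}2. \tag{B3}
$$

### 3. Timing and random clocks

The last clock of each part is simply a source and a wire. Every other clock also passes through a stretch of duration $L/|\kappa|$. Its exit times with and without flooding differ by $L$. We use the earlier one as the active time. The later one falls after the last clock of the part, so it has the same effect as inactivity.

The flood of this stretch starts at a source of $Y$, follows a wire of length $T_1$, and then crosses one edge of small probability $r$. Choose $s_0$ so that all clocks enter their first stretch after time $T_1+T_0$, as early as this permits. They are inside these stretches only during a subsequent window of polynomial length $D$, which does not depend on $T_0$ or $T_1$.

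The required flooding probability lies in $[1/m,1-1/m]$. Choose a rational $r=O(\log m/T_0)$ so that $1-(1-r)^{T_0}$ matches it to within $1/T_0$. The probability that the flood arrives during the window is at most $rD$. With $T_0=\lceil h^2mD/\gamma\rceil$, the total error over all clocks of a test is $o(\gamma)$.

For seeding, take $T_1=1$. For vaccination, let $r_0$ be the smallest positive probability on the edges other than the control edges just described as having probability $r'$. It does not depend on $T_1$. Set

$$
r'=\frac{\gamma r_0}{hkR},\qquad T_1=\lceil h/r'\rceil .
$$

A control with dose at most $r'/2$ then lets its flood through in time, except with probability $e^{-h/2}$. It behaves as an unused control.

Call a test *void* if one of these exceptional events, or an exception in Lemma 4, occurs in it. For large $h$, a test passes without being void with probability at least $p(U)-\gamma/40$. It fails without being void with probability at least $1-p(U)-\gamma/40$.

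### 4. Counting the tests

Take $R$ disjoint copies of the test. A runner of type $X$ enters a *counting line* at time $t_*$. The line consists of $R$ stretches of duration $\ell$, and the output of the $a$th test is the flood of the $a$th stretch.

The whole line is crossed in less than $|\kappa|\Lambda/3$ steps. A test that is not void therefore delivers its flood either before the runner starts or after it finishes.

Up to the error in Lemma 4, the $a$th crossing time is

$$
\ell_0+\zeta|\kappa|\ell\,\pi_a .
$$

Here $\pi_a=1$ for a pass, $\pi_a=0$ for a failure, and $\pi_a\in[0,1]$ for a void test. The constant $\ell_0$ equals $\ell$ for seeding and $\ell/\rho$ for vaccination. The runner exits at time

$$
t_*+R\ell_0+\zeta|\kappa|\ell\sum_a\pi_a+o(\ell). \tag{B4}
$$

Set $\theta=R(p_*-\gamma/4)$ and

$$
T=\big\lfloor t_*+R\ell_0+\zeta|\kappa|\ell\,\theta\big\rfloor .
$$

The budget is $\beta=kR$ for seeding and $\beta=kRr'$ for vaccination.

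Let $N_0$ be the number of nodes built so far. At the end of the counting line, attach a complete binary tree of wires for $X$, called the *target*. Take the smallest one for which $N^\epsilon\ge2(N_0+T)$. It has polynomial size and depth $O(\log h)$. The whole graph is a tree of maximum degree three, constructed in polynomial time.

### 5. Instances with a small cover

Use a cover of size at most $k$ in every test. The tests are independent. By Hoeffding's inequality,

$$
\sum_a\pi_a\ge\theta+\gamma R/10
$$

except with probability $e^{-\Omega(h)}$.

If $\zeta=-1$, Eq. (B4) shows that the runner exits at least $\ell$ steps before $T$, so the entire target is infected. If $\zeta=+1$, it exits after $T$, and the target stays susceptible. In each problem every target node counts toward the objective. Hence $\mathcal O^*(\beta)\ge N-N_0-Ne^{-\Omega(h)}\ge N-N^\epsilon$.

### 6. Instances without a small cover

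Suppose that no cover has size at most $4Ck$, and take any allocation of cost at most $C\beta$. We first reduce to the case of at most $2CkR$ used controls.

*Seeding.* By Chernoff's inequality, at most $2CkR$ seeds are realized, except with probability $e^{-\Omega(h)}$. Condition on the realized seeds.

*Vaccination.* Raise every control dose above $r'/2$ to at least $r'$. This cannot decrease the objective, because for $\rho>1$ the standard coupling is monotone in the infections and in the doses. At most $2CkR$ controls are now used.

It remains to treat doses on other nodes. A transmission that would infect such a node $i$ is cancelled with conditional probability at most $\nu_i/r_0$. At most three transmissions occur at the step of its first infection by $B$. We can therefore mark these nodes independently, with probabilities at most $3\nu_i/r_0$, so that unmarked nodes behave as if unvaccinated.

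Declare a test void also if it, or its counting stretch, contains a marked node. This adds probability at most $3C\beta/r_0=o(\gamma)$, independently for different tests. The process $B$ reaches no other part of the tree.

In both cases, at least $R/2$ tests have at most $4Ck$ used controls. Each of them leaves a hyperedge uncovered. By Eq. (B3), the expected number of tests that pass or are void is at most $R(p_*-\gamma/2+\gamma/20)$. Hoeffding's inequality gives

$$
\sum_a\pi_a\le\theta-\gamma R/10
$$

except with probability $e^{-\Omega(h)}$.

The outcomes of Subsection 5 are now reversed. In collaborative seeding the target stays susceptible. In vaccination it is infected by $A$, and in containment it is infected by $B$. No target node counts, so $\mathcal O\le N_0+Ne^{-\Omega(h)}\le N^\epsilon$. ∎

## Appendix C: Proof of Theorem 2

We reduce from Exact Cover by 3-Sets [20]. The input is a family of three-element subsets $S_i$ of $\{1,\dots,m\}$, with $m=3k$. The question is whether $k$ of them partition this set.

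Let $h$ be the input size, $a_{ie}=\mathbb 1[e\in S_i]$, and $\lambda=1-1/(2km)$. The test below optimizes the minimum of selected random times, a type of problem studied in Ref. [21].

### 1. Coins and gates

To create a signal of type $X$ with probability $w<1$, join a source to a node by an edge with $\alpha^X=w$. Let the other process arrive at that node by a wire of length two. The node becomes $X$ at time one with probability $w$. Otherwise, by Eq. (2), it takes the other type at time two. An outgoing wire for $X$ delivers the signal at any prescribed later time.

A *gate* is a node on a wire for $A$ that can also be reached by a wire for $B$. If $B$ gets there first, the gate is closed.

### 2. One test

A test has a hub and one branch for each set $S_i$. The branch merges $m$ independent signals of type $A$ and sends the result through a gate. The branches are then merged on their way to the hub.

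Signal $e$ is due at the hub at time $t_0+2e$, where $t_0$ is large enough for all wires to fit. It is present with probability $1-\lambda^{1+a_{ie}-a_{i,e-1}}$, where $a_{i0}=0$. The probability that the first $e$ signals of the branch are all absent is then $\lambda^{e+a_{ie}}$.

A source of $B$ would close the gate at time two, before any signal arrives. Its wire passes through one controllable node. Seeding that node blocks $B$ and keeps the gate open.

The hub also receives $B$ at time $t_0+2e+1$ with probability $\lambda^{-ke}/Z$, where $Z=\sum_{e=1}^m\lambda^{-ke}\in[m,2m]$. This distribution is obtained by merging independent signals with the corresponding conditional probabilities. The two types never reach the hub at the same step.

Let $U$ be the seeded sets, and let $n_e$ be the number of them that contain $e$. The hub becomes $B$ with probability

$$
b(U)=\frac1Z\sum_{e=1}^m\lambda^{\xi_e},\qquad \xi_e=(|U|-k)e+n_e .
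$$

Moreover,

$$
\sum_e(\xi_e-1)=(|U|-k)\Big(\frac{m(m+1)}2+3\Big). \tag{C1}
$$

Hence all $\xi_e$ equal one exactly when $U$ is an exact cover. In that case $b(U)=b_*:=m\lambda/Z$.

For an integer $\xi$, convexity gives

$$
\lambda^\xi\ge\lambda+\lambda(\ln\lambda)(\xi-1)+\tfrac12\lambda^2(\ln\lambda)^2\,\mathbb 1[\xi\ne1].
$$

Suppose that there is no exact cover. Summing this inequality and using Eq. (C1), we find for every $U$ that

$$
b(U)\ge b_*+\gamma-c\,(|U|-k),\qquad \gamma=\frac1{64k^2m^3}, \tag{C2}
$$

where $c>0$ does not depend on $U$.

### 3. The vote

Take $R=h/\gamma^2$ tests and budget $\beta=kR$. Let $n_A$ be the number of hubs that become $A$. It is a sum of independent indicators, also under fractional seeding.

If an exact cover exists, using it in every test gives $\mathbb E n_A=R(1-b_*)$. Otherwise, averaging Eq. (C2) gives $\mathbb En_A\le R(1-b_*-\gamma)$ for every allocation within budget.

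From each hub, a wire for $B$ leads to a gate on a new wire from a source of $A$. That signal reaches the gate later than $B$ possibly could, so it passes exactly when the hub is $A$. These $R$ signals end at distinct neighbors of a *voting node*, all at the same time $t_1$.

Another $n_B=\lceil R(1-b_*-\gamma/2)\rceil$ neighbors of the voting node receive $B$ at time $t_1$. Each neighbor transmits its own type to the voting node with probability $1/2$, and its edge does not carry the other type. Equation (2) becomes

$$
q_{S\to A}=\frac{2^{n_A}-1}{2^{n_A}+2^{n_B}-1},
$$

and symmetrically for $B$. The majority type thus wins at time $t_1+1$ with probability at least $1-2^{-|n_A-n_B|}$.

By Hoeffding's inequality, $n_A$ is within $\gamma R/4$ of its mean except with probability $e^{-\Omega(h)}$. Up to an event of such probability, the voting node becomes $A$ in the first case and $B$ in the second.

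Attach to it a complete binary tree of wires for $B$. Let $T$ allow $B$ just enough time to fill this tree from the voting node. Choose its size, polynomial in $h$, so that $T$ and the number of other nodes are both at most $N^\epsilon/2$. The containment objective is at least $N-N^\epsilon$ in the first case and at most $N^\epsilon$ in the second. ∎

## Appendix D: Proof of Theorem 3

Round all $\nu_i$ down to multiples of $g=\epsilon/(4N^2T)$. This changes at most $2NT$ Bernoulli trials, each by at most $g$, so the objective changes by at most $\epsilon/2$. It suffices to optimize on this grid.

Root the tree. Let $F$ be the union of the subtrees of the first few children of a node $i$, and fix an allocation on $F\cup\{i\}$.

Impose on $i$ a pair of infection times $\tau\in\{0,\dots,T,\infty\}^2$. Let $\eta$ be the pair of first times at which $F$ transmits $A$ and $B$ to $i$. Transmissions are drawn with the probabilities determined by $\tau$, whether or not $i$ already carries the infection in question.

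Let $M_F(\tau,\eta)$ be the probability of $\eta$. Let $W_F(\tau,\eta)$ be the expected contribution of $F$ to the objective, restricted to that event. The dependence on $\tau$ is needed, because $i$ can send one infection into $F$ and receive the other in return.

Given $\tau$, the set $F$ and the rest of the tree evolve independently. By induction on time, the actual trajectory of $i$ is the unique $\tau$ that equals the coordinatewise minimum of its initial infection times and the first transmission times from the two sides. Consequently,

$$
\mathcal O=\sum_{\tau,\eta}\big[a(\tau,\eta)\,M_F(\tau,\eta)+b(\tau,\eta)\,W_F(\tau,\eta)\big], \tag{D1}
$$

where $0\le a\le N$ and $0\le b\le1$ depend only on the allocation outside $F$.

The same consistency rule computes the arrays recursively. To add a child's subtree, sum over the child's trajectory and its incoming and outgoing transmission times. Then combine the result with the previous $\eta$ by taking minima. This takes polynomial time in exact arithmetic.

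Process the tree from the leaves, adding one child at a time and keeping a table of partial allocations. After each addition, group the allocations by $\nu_i$, by total cost, and by the cell of mesh

$$
\delta=\frac{\epsilon}{4N^2(T+2)^4}
$$

that contains $(M_F,W_F/N)$. Keep one allocation from each group, with its exact arrays.

By Eq. (D1), replacing a partial allocation by its representative preserves the cost and changes the objective of any completion by at most $2N(T+2)^4\delta$. Apply these replacements in turn to an optimal grid allocation. There are $N-1$ of them, so the final table contains an allocation within budget that loses at most another $\epsilon/2$. We return the best allocation within budget in that table.

The arrays have $2(T+2)^4$ entries in total. Each table therefore has $(NT/\epsilon)^{O(T^4)}$ elements, which gives the stated running time. ∎
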